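\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{A short proof of the shifting regret bound\\ for piecewise Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Dick and Sharma showed that a continuous fixed share algorithm has
$O(\sqrt{sdT\log T}+sT^{1-\beta})$ shifting regret on $\beta$-dispersed piecewise
Lipschitz functions. We give a half-page proof for the same algorithm and parameters,
with explicit constants. It follows one number per round: the probability of a small
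ball around the comparator before the update, divided by its probability afterwards.
Regret makes this ratio small, but the ratios telescope, so their average cannot be much
below one. The only analytic facts used are $e^y\le 1+y+y^2$ for $|y|\le1$ and
$x\ge1+\log x$. A few more lines give the bound for a small pool of recurring experts.
\end{abstract}

\section{Introduction}
In online optimization, a player picks a point $\rho_t$ in a compact set
$\cC\subset\R^d$ on each of $T$ rounds, then sees a utility function
$u_t:\cC\to[0,H]$ and earns $u_t(\rho_t)$. When the environment changes, no single point
need be good throughout. {\it Shifting regret} \cite{hw98} therefore compares the player
with an offline strategy that divides time into $s$ phases and uses the best point for
each.

A motivating application is algorithm configuration, where $\rho_t$ holds the parameters
of an algorithm and $u_t$ measures its performance on the $t$-th instance. Such utilities
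are often only piecewise Lipschitz, and their jumps can force linear regret \cite{ck17}.
The {\it dispersion} condition of Balcan, Dick and Vitercik \cite{bdv18} restores
learnability by limiting how many functions jump in any one small ball. Under this
condition, the main theorem of Balcan, Dick and Sharma \cite[Theorem 6]{bds19} bounds the
shifting regret of a continuous fixed share algorithm by
$O(\sqrt{sdT\log T}+sT^{1-\beta})$. Their proof, the only one we know of in print,
introduces a second algorithm with random restarts and matches the weights of the two in
expectation. It then expands the total weight over all partitions of time into phases,
bounds that weight from both sides, and tunes the result by an entropy estimate.

{\it Our results}: We prove this theorem directly from the update rule, with no auxiliary
algorithm, no formula for the weights and no appeal to an earlier regret bound. Two
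choices keep the proof short. First, we treat the ball around the comparator as a single
expert, whose weight is its probability and whose payoff is the least utility on it.
Second, we add up the one-round ratios of this weight themselves, instead of their
logarithms. The resulting inequality is linear in both the regret and the exploration
rate. It also yields the bound for recurring experts \cite[Theorem 7]{bds19}, whose
original proof takes four further lemmas and two corollaries.

The closest earlier argument, and the simplest we know for any version of the problem, is
the analysis of fixed share for finitely many experts by Herbster and Warmuth \cite{hw98};
see also \cite{cgls12,akcv16} and \cite[Chapter 10]{hazan}. From it we take the central
idea that the comparator's weight telescopes within a phase and is bounded below when the
phase begins. For bounded utilities, as presented in \cite{cgls12}, that analysis applies
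Hoeffding's lemma to a log-normalizer, pays $\log\frac1{1-\alpha}$ per round for
exploration rate $\alpha$, and is tuned through the binary entropy function. Extensions
to a continuum, for other classes of losses, add comparator distributions and relative
entropy \cite{zzs25} or a prior on expert sequences \cite{mp24}. Our first choice removes
the need for these additions, and our second replaces the three estimates. The proof is
thus a shortening of the classical method, and we claim no new method or rate. We also
borrow the use of dispersion on a ball around the optimum from \cite{bdv18}, and the
linking of an expert's successive phases from Bousquet and Warmuth \cite{bw02}. The two
scalar inequalities are standard in this area (e.g.\ \cite{acfs02}).

{\it Overview}: Section \ref{sec:prob} fixes the setting and Section \ref{sec:alg} recalls
the algorithms. Section \ref{sec:ana} states the bounds and proves them in full. The
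appendix concerns a volume condition that is implicit in \cite{bds19}.

\section{Problem setup}\label{sec:prob}
The set $\cC\subset\R^d$ is compact and lies in a ball of radius $R$. We write
$\cB(\rho,r)=\{\rho'\in\cC:\|\rho'-\rho\|_2\le r\}$, and logarithms are natural. The
utilities $u_t:\cC\to[0,H]$ are measurable. They may be random and may depend on earlier
play, but $u_t$ and $\rho_t$ are independent given the past.

\begin{defn}\label{def:regret}
Let $1\le s\le T$. A comparator is a sequence $\rho_1^*,\dots,\rho_T^*\in\cC$ that is
constant on each of $s$ intervals, called phases, which partition $\{1,\dots,T\}$. The
$s$-shifted regret is
\[\E\left[\sup_{\rho^*}\sum_{t=1}^T\big(u_t(\rho_t^*)-u_t(\rho_t)\big)\right],\]
with the supremum over all comparators. For the ($m$-sparse, $s$-shifted) regret, it is
over comparators with at most $m$ distinct points.
\end{defn}

\begin{defn}\label{def:dis}
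Let $K(r)=\max_{\rho\in\cC}\big|\{t: u_t\text{ is not $L$-Lipschitz on }\cB(\rho,r)\}\big|$.
The utilities are $\beta$-dispersed if $\E[K(r)]=O(rT)$ for all $r\ge T^{-\beta}$.
\end{defn}

Set $\epsilon=T^{-\beta}$ and $K=K(\epsilon)$. Our bounds are explicit in $\E[K]$, so any
factors hidden by the $\tilde O$ in the corresponding definition of \cite{bds19} carry
over unchanged. We assume $RT^\beta\ge3$. Otherwise $\cC$ has diameter less than
$6\epsilon$, and every algorithm has regret at most
$H\,\E[K(6\epsilon)]+6L\epsilon T=O((H+L)T^{1-\beta})$.

\section{Online algorithms with low shifting regret}\label{sec:alg}
Algorithm \ref{alg:share} states both forecasters of \cite{bds19} in terms of their
sampling distributions. To recover Algorithms 2 and 3 of that paper, take the prior $\mu$
uniform on $\cC$. Then $P_t$ has density $w_t/W_t$ in its notation, and \eqref{eq:update}
is its weight update with each side divided by its integral.

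\begin{algorithm}[h]
\caption{Fixed Share and Generalized Share Exponential Forecasters (EF) \cite{bds19}}
\label{alg:share}
Input: prior $\mu$ on $\cC$, step size $\lambda>0$, exploration rate $\alpha\in(0,1]$,
discount rate $\gamma\in(0,1]$
\begin{enumerate}
\item Set $P_1=\mu$.
\item For $t=1,\dots,T$, draw $\rho_t\sim P_t$, observe $u_t$, and define for measurable
$B\subseteq\cC$
\begin{equation}\label{eq:update}
P_{t+1}(B)=(1-\alpha)\frac{\int_Be^{\lambda u_t}\,dP_t}{\int_{\cC}e^{\lambda u_t}\,dP_t}
+\alpha\,\pi_t(B).
\end{equation}
Fixed Share EF uses $\pi_t=\mu$.\\
Generalized Share EF uses
$\pi_t=\sum_{i=1}^te^{-\gamma(t-i)}P_i\big/\sum_{i=1}^te^{-\gamma(t-i)}$.
\end{enumerate}
\end{algorithm}

The prior has to give some mass to the neighborhood of the comparator. We assume that the
supremum in Definition \ref{def:regret} is unchanged when restricted to comparators with
\begin{equation}\label{eq:vol}
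\mu\big(\cB(\rho_t^*,\epsilon)\big)\ge v:=(\epsilon/3R)^d\qquad\text{for all }t.
\end{equation}
This asks less than \cite{bds19} does. The proof there integrates over the full Euclidean
$\epsilon$-balls around the optimal points, so it takes them to lie inside $\cC$, a
hypothesis that is explicit in \cite[Theorem 1]{bdv18}. Such a ball has uniform measure at
least $(\epsilon/R)^d\ge v$. Appendix \ref{app:vol} shows that \eqref{eq:vol} also holds
at every point of a convex body, and at every point of any compact set for a suitable
prior. It also shows that the theorem is false without a condition of this kind.

\section{Analysis of algorithms}\label{sec:ana}

\subsection{Regret bounds}
In the setting above we prove the main theorem of \cite{bds19} in the following form.

\begin{theorem}\label{thm:main}
Let $D=d\log(RT^\beta)+\log(T/s)$. With $\alpha=s/T$ and $\lambda=\sqrt{sD/T}/H$, Fixed
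Share EF has $s$-shifted regret at most
\[4H\sqrt{sTD}+sH\,\E[K]+LT^{1-\beta}.\]
For $\beta$-dispersed utilities this is
$O\big(H\sqrt{sT(d\log(RT^\beta)+\log(T/s))}+(sH+L)T^{1-\beta}\big)$.
\end{theorem}

For recurring experts, the dimension and the discontinuities are paid for only once per
distinct point.

\begin{theorem}\label{thm:sparse}
Suppose $s\le mT/2$, which is automatic for $m\ge2$, and let
$\Delta=md\log(RT^\beta)+s\log(mT/s)$. With $\alpha=s/T$, $\gamma=s/(mT)$ and
$\lambda=\sqrt{\Delta/T}/H$, Generalized Share EF has ($m$-sparse, $s$-shifted) regret at
most
\[7H\sqrt{T\Delta}+mH\,\E[K]+LT^{1-\beta}.\]
For $\beta$-dispersed utilities this is $O\big(H\sqrt{T\Delta}+(mH+L)T^{1-\beta}\big)$.
\end{theorem}

\begin{remark}
The approximate step size printed in \cite[Theorem 7]{bds19} has $\log(T/s)$ where Theorem
\ref{thm:sparse} has $\log(mT/s)$. The latter is what the optimization in its proof gives.
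The parameters of Theorem \ref{thm:main} are exactly those of \cite[Theorem 6]{bds19}.
\end{remark}

\subsection{Proofs and insights}
Let $\bar u_t=\int_{\cC}u_t\,dP_t$. Since $\E[u_t(\rho_t)]=\E[\bar u_t]$, it suffices to
bound $\sum_t(u_t(\rho_t^*)-\bar u_t)$ for each realization of the utilities and each
comparator satisfying \eqref{eq:vol}. Fix these, and put
\[B_t=\cB(\rho_t^*,\epsilon),\qquad x_t=\frac{P_t(B_t)}{P_{t+1}(B_t)}.\]
Both probabilities are positive, because by \eqref{eq:update} every $P_t$ dominates a
positive multiple of $\mu$. The following lemma, valid for both algorithms, says that
regret can be large only if the product of the $x_t$ is small.

\begin{lemma}\label{lem:ratio}
If the comparator has at most $n$ distinct points and $x_1\cdots x_T\ge e^{-A}$ with
$A\ge0$, then
\[\sum_{t=1}^T\big(u_t(\rho_t^*)-\bar u_t\big)\le
\frac{A+\alpha T}{\lambda}+\lambda H^2T+nHK+L\epsilon T.\]
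\end{lemma}
\begin{proof}
Let $g_t=\inf_{B_t}u_t$. If $u_t$ is $L$-Lipschitz on $B_t$, then
$u_t(\rho_t^*)\le g_t+L\epsilon$. There are at most $K$ other rounds for each distinct
ball, and in those $u_t(\rho_t^*)\le g_t+H$. So it remains to show
\begin{equation}\label{eq:goal}
\lambda\sum_{t=1}^T(g_t-\bar u_t)\le A+\alpha T+\lambda^2H^2T.
\end{equation}
This is immediate if $\lambda H>1$, as $g_t-\bar u_t\le H$, so let $\lambda H\le1$. By
\eqref{eq:update},
$P_{t+1}(B_t)\ge(1-\alpha)e^{\lambda g_t}P_t(B_t)\big/\int_{\cC}e^{\lambda u_t}\,dP_t$.
Rearranging, and using $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:step}
(1-\alpha)\,x_t\;\le\;\int_{\cC}e^{\lambda(u_t-g_t)}\,dP_t
\;\le\;1-\lambda(g_t-\bar u_t)+\lambda^2H^2.
\end{equation}
Sum over $t$. Since $x_t\ge1+\log x_t$, the left sides add up to at least
$(1-\alpha)(T-A)\ge T-\alpha T-A$. This gives \eqref{eq:goal}.
\end{proof}

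\begin{proof}[Proof of Theorem \ref{thm:main}]
Fixed Share EF has $P_t\ge\alpha\mu$ for all $t$. So over a phase $[a,b)$ with ball $B$,
\[\prod_{t=a}^{b-1}x_t=\frac{P_a(B)}{P_b(B)}\ge P_a(B)\ge\alpha v,\]
and Lemma \ref{lem:ratio} applies with $n=s$ and $A=s\log\frac1{\alpha v}$. From
$RT^\beta\ge3$ we get $\log\frac1v\le2d\log(RT^\beta)$ and $D\ge1$, so
$A+\alpha T\le2sD+s\le3sD$. Finally $sD/\lambda=\lambda H^2T=H\sqrt{sTD}$. Take the
supremum over comparators and then the expectation.
\end{proof}

This completes the proof of the main theorem. It also explains the exploration rate:
$\alpha$ enters the bound only through $s\log\frac1\alpha+\alpha T$, whose exact minimizer
is $s/T$.

For recurring experts only the estimate of the product changes. Generalized Share EF
remembers the probability a ball had when the comparator last left it, which lets the
telescoping continue across the gap.

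\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The denominator of $\pi_t$ is at most $1/(1-e^{-\gamma})\le2/\gamma$. Hence
\begin{equation}\label{eq:memory}
P_a\ge\frac{\alpha\gamma}2\,e^{-\gamma(a-b)}P_b\qquad\text{for }1\le b\le a,
\end{equation}
trivially if $b=a$, and by $P_a\ge\alpha\pi_{a-1}$ otherwise. Take a comparator point with
ball $B$, used in the phases $[a_1,b_1),\dots,[a_k,b_k)$ in that order, and set $b_0=1$.
The product of $x_t$ over these phases is
\[\prod_{j=1}^k\frac{P_{a_j}(B)}{P_{b_j}(B)}
=\frac{P_1(B)}{P_{b_k}(B)}\prod_{j=1}^k\frac{P_{a_j}(B)}{P_{b_{j-1}}(B)}
\ge v\left(\frac{\alpha\gamma}2\right)^ke^{-\gamma T},\]
by \eqref{eq:vol}, \eqref{eq:memory} and $\sum_j(a_j-b_{j-1})\le T$. There are at most $m$
points, and their values of $k$ add up to $s$. So Lemma \ref{lem:ratio} applies with $n=m$
and $A=m\log\frac1v+s\log\frac2{\alpha\gamma}+\gamma mT$. We have $\alpha\ge\gamma$,
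$\alpha T=\gamma mT=s$ and $2+\log2\le4\log2\le4\log(mT/s)$, so
\[A+\alpha T\le2md\log(RT^\beta)+2s\log(mT/s)+(2+\log2)s\le6\Delta.\]
Since $\Delta/\lambda=\lambda H^2T=H\sqrt{T\Delta}$, we conclude as before.
\end{proof}

\section{Discussion and open problems}
Both upper bounds come from the one-round inequality \eqref{eq:step}, which holds for any
exploration distributions $\pi_t$. To analyze another sharing rule, it is therefore enough
to bound one product of ball probabilities. We have not revisited the lower bound or the
efficient implementation in \cite{bds19}. That paper also asks about bandit and
semi-bandit feedback. We do not know whether an equally short argument works there, since
the infimum over a ball of an unbiased utility estimate need not be unbiased for $g_t$.

\appendix
\section{The volume condition}\label{app:vol}
Nothing here is needed for the case treated in \cite{bds19}. We give two standard
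situations in which \eqref{eq:vol} holds for every comparator, followed by a
counterexample. A related condition on the domain, uniform fatness, is used for static
regret in \cite{kbtb15}.

{\it Convex domains}: Let $\cC$ be convex with positive volume and let $\mu$ be uniform. We
use the shrinking argument of \cite{bk99}. For $\rho\in\cC$ and $\delta=\epsilon/(2R)<1$,
the set $(1-\delta)\rho+\delta\cC$ lies in $\cC$ and within distance $2R\delta=\epsilon$
of $\rho$. Hence $\mu(\cB(\rho,\epsilon))\ge\delta^d\ge v$.

{\it Arbitrary compact domains}: Let $\mu$ be uniform on a maximal set $N\subseteq\cC$ of
points at pairwise distances greater than $\epsilon$. The Euclidean balls of radius
$\epsilon/2$ around these points are disjoint and lie in a ball of radius $R+\epsilon/2$,
so $|N|\le(1+2R/\epsilon)^d\le1/v$. By maximality every $\cB(\rho,\epsilon)$ meets $N$,
which gives \eqref{eq:vol}. Thus Theorem \ref{thm:main} also contains the bound for
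discretized fixed share \cite[Corollary 5]{bds19}.

{\it A counterexample}: Let $\cC=[0,1]\cup\{2\}$, let $\mu$ be Lebesgue measure on $\cC$,
and let every $u_t$ be the indicator of $\{2\}$. These functions are $1$-Lipschitz on
$\cC$, so they are $\beta$-dispersed for every $\beta$ with $L=1$. But \eqref{eq:update}
keeps $P_t(\{2\})=0$ for all $t$, and the regret is $T$. So some lower bound on the prior
mass near the comparator is necessary.

\end{document}
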